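# When Is a Fading Acknowledgment Worth Sending? Second-Order Service Time of Stop-Feedback Codes with Equal Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the second-order term, with its constant, of the minimum average service time in the noisy stop-feedback model of Östman, Devassy, Durisi and Ström. In this model all rounds have the same length, each contains a feedback slot, and one acknowledgment detector is applied to each slot separately. We consider finite-input memoryless forward channels of positive dispersion, noncoherent feedback links with one fade per slot, and fixed or subexponentially decaying error probabilities. For a single-antenna Rayleigh link and a fixed error probability there is a sharp threshold: stop feedback improves the second-order term of coding without feedback if and only if the feedback SNR exceeds $eC^2/V$, where $C$ and $V$ are the capacity and the dispersion of the forward channel. The threshold halves when the error probability decays faster than every polynomial. It vanishes when the feedback link has diversity order larger than one.

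## I. Introduction

Variable-length stop-feedback (VLSF) schemes, such as hybrid ARQ, send redundancy until an acknowledgment (ACK) arrives. They thereby avoid the safety margin of a fixed-length no-feedback (FLNF) code. When acknowledgments are instantaneous and error-free, the square-root penalty of fixed-length coding disappears [2].

Östman *et al.* [1] introduced a model in which acknowledgments take time and can be misread. A false ACK loses the packet, and a missed ACK wastes a round. Their numerical results suggest that FLNF codes can then be preferable. These results rest on an achievability bound, and both a converse and a second-order analysis were left open.

The designer is free to lengthen the feedback slot, and to lengthen the rounds so that the slot is paid for less often. We therefore ask: *is there a feedback SNR below which no such choice makes acknowledgments useful, however large the payload?*

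*Contributions:* Let $N=(\log M)/C$ be the time needed to send one of $M$ messages at capacity. Write the minimum average service time at error probability $\epsilon$ as $(1-\epsilon)(N+\Delta^*)$. For the model of Section II and fixed $\epsilon$, we prove the following, with $\sigma^2=V/C^2$ and feedback SNR $\rho_{\rm f}$.

| Feedback link | Penalty, up to a factor $1+o(1)$ |
|---|---|
| None | $\sigma\sqrt{N\log N}$ |
| Rayleigh, $\rho_{\rm f}\sigma^2\le e$ | $\sigma\sqrt{N\log N}$ |
| Rayleigh, $\rho_{\rm f}\sigma^2> e$ | $\kappa\,\sigma\sqrt{N\log N}$, with an explicit $\kappa\in(0,1)$ |
| Diversity order $d>1$, any $\rho_{\rm f}>0$ | $\sigma\sqrt{\frac{2d}{d-1}N\log\log N}$ |
| No fading, any $\rho_{\rm f}>0$ | $\sigma\sqrt{2N\log\log N}$ |

The converses hold for every code, round length, slot length, deadline, pair of feedback words and detector. Theorem 1 covers general fading laws and subexponentially decaying $\epsilon$. It also identifies an exception to the threshold: if $\epsilon=N^{-s}$ with $s>1/2$, orthogonal feedback words give a gain at every SNR.

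*Prior Art:* The closest work is by Östman [3], who gives a finite-blocklength converse for the model of [1]. It is a linear program for a given round layout and feedback law, and it is evaluated for 30-bit packets. Like [3], we combine limits on decoding from a prefix with the geometric delay caused by missed ACKs. We optimize over all layouts and feedback signals, and obtain bounds that match to second order.

For noiseless full feedback, Yavas [4] determined the second-order term and showed that good codes concentrate their errors on early stops. Our estimate (14) has the same flavor. Periodic decoding with noiseless feedback is studied in [5]. Yavas, Kostina and Effros [6] achieve penalties with iterated logarithms by placing a few decoding times in the tail of the information density. We borrow this placement for Theorem 2, where the round length, and hence the constant, is dictated by the feedback link.

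Wu and Jindal [7] studied the goodput of simple ARQ with fading acknowledgments and feedback diversity. Draper and Sahai [8] studied error exponents with noisy feedback. Our FLNF benchmark has the familiar moderate-deviations form [9], [10].

*Notation:* Logarithms are natural, $Q$ is the Gaussian tail function, and $y^+=\max\{y,0\}$. Unless stated otherwise, limits are taken as $M\to\infty$. The letter $c$ denotes a positive constant that may change from line to line.

## II. System Model

The forward channel is memoryless, with a finite input alphabet $\mathcal X$ and an arbitrary output alphabet. Its capacity is $C>0$. Its dispersion $V$, the least variance of the information density over capacity-achieving inputs, is assumed positive.

Each round consists of $n$ forward symbols and $n_{\rm f}$ feedback symbols. The receiver signals "stop" or "continue" with a row vector $\bar x\in\{\bar x_{\rm s},\bar x_{\rm c}\}\subset\mathbb C^{n_{\rm f}}$ of energy at most $E=n_{\rm f}\rho_{\rm f}$. In round $\nu$, the transmitter observes
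$$H_\nu\bar x+Z_\nu\in\mathbb C^{r\times n_{\rm f}} .$$
The noise entries are i.i.d. $\mathcal{CN}(0,1)$. The fading vectors $H_\nu\in\mathbb C^r$ are i.i.d., and neither terminal is told their values. Fading and noise are independent of each other and of everything else. The number of antennas $r$ and the SNR $\rho_{\rm f}>0$ are fixed.

Let $G=\|H_1\|^2$ and $F(g)=\mathbb P[G\le g]$. We assume throughout that
$$\mathbb E[G]<\infty,\qquad F(g)=O(g)\ \text{ as } g\to0,$$
and we put $f_0=\liminf_{g\to0}F(g)/g$. Single-antenna Rayleigh and Rician links have $f_0>0$. Nonfading links, and links with several independent Rayleigh branches, have $f_0=0$.

### A. Definition of a VLSF Code

**Definition 1.** A scheme for a message $W$, uniform on $\{1,\dots,M\}$, consists of the following.

- Deterministic positive integers $n$, $n_{\rm f}$ and $\ell_{\max}$.
- Two fixed feedback words and a fixed detector $\mathbb C^{r\times n_{\rm f}}\to\{\mathrm s,\mathrm c\}$. We write $p_{\rm sc}$ and $p_{\rm cs}$ for the probabilities of a missed ACK and of a false ACK.
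- Common randomness $U$, independent of $W$, which selects a codebook and decides whether the packet is dropped.
- For each round $\nu$, a feedback bit that is a function of $(U,Y^{\nu n})$.
- An estimate $\widehat W$ that is a function of $(U,\tau,Y^{\tau n})$. Here $\tau$ is the first round in which the detector outputs $\mathrm s$, or $\ell_{\max}$ if that comes first.

A dropped packet has $\tau=0$ and counts as an error. The average service time is $T=(n+n_{\rm f})\mathbb E[\tau]$.

Packet dropping is the time-sharing used in [1, Sec. IV]. Our receiver is more general than that of [1], since it may retract an ACK and may decode after a false ACK. Our achievability proofs use the receiver of [1], so the results hold for both definitions.

Given a target error probability $\epsilon$, the *penalty* of a scheme that meets the target is
$$\Delta=\frac{T}{1-\epsilon}-N .$$
Let $\Delta^*$ be its infimum. Let $\Delta_{\rm FLNF}$ be its infimum over schemes with $\ell_{\max}=1$, which make no use of feedback.

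The target may depend on $M$. We assume that $\limsup\epsilon<1$ and $\log(1/\epsilon)=o(N)$, and we define
$$L=\max\Big\{\log\frac1\epsilon,\ \frac12\log N\Big\},\qquad B=\sigma\sqrt{2NL},\qquad B_2=\sigma\sqrt{2N\log L}.$$
We also assume that the limit
$$\theta=\lim\frac{\log N}{2L}\in[0,1]$$
exists. A fixed $\epsilon$ has $\theta=1$, and superpolynomial decay has $\theta=0$.

## III. Main Results

We begin with bounds on the pairs $(p_{\rm sc},p_{\rm cs})$ that the feedback link supports. For $Z\sim\mathcal{CN}(0,I_r)$, let $\Gamma(\gamma)=\mathbb P[\|Z\|^2>\gamma]$. Then $\Gamma(\gamma)=e^{-(1+o(1))\gamma}$ as $\gamma\to\infty$.

**Lemma 1.**

(a) For $\gamma,\eta>0$, on–off keying achieves $p_{\rm cs}=\Gamma(\gamma)$ and $p_{\rm sc}\le F\big((1+\eta)^2\gamma/E\big)+\Gamma(\eta^2\gamma)$.

(b) If $n_{\rm f}\ge2$, orthogonal words achieve $p_{\rm sc}=p_{\rm cs}=O(1/E)$.

(c) For each $\eta\in(0,1)$ there are $c,\gamma_0>0$ with the following property. For any words and detector, if $\gamma\ge\gamma_0$, $F(1/E)>0$ and $p_{\rm cs}\le F(1/E)e^{-\gamma}$, then
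$$p_{\rm sc}\ge(1-e^{-c\gamma})\,F\big((1-\eta)\gamma/E\big).$$

(d) For any words and detector, $(1-p_{\rm sc})\log(1/p_{\rm cs})\le4E\,\mathbb E[G]+\log2$.

*Proof:* (a) Take $\bar x_{\rm c}=0$, project onto $\bar x_{\rm s}$, and compare the norm with $\sqrt\gamma$. A miss means $\|\sqrt EH+Z\|\le\sqrt\gamma$. This requires $\sqrt{EG}\le(1+\eta)\sqrt\gamma$ or $\|Z\|>\eta\sqrt\gamma$.

(b) Choose the word with the larger projection. An error requires $\sqrt{EG}\le\|Z\|+\|Z'\|$, where $Z'$ is an independent copy of $Z$. Now use $F(g)\le cg$.

(c) Let $\pi(v)$ be the probability that the detector outputs $\mathrm s$ when it observes $v$ plus noise. If $\pi\equiv0$, then $p_{\rm sc}=1$, and the hypothesis excludes $\pi\equiv1$. Otherwise write $\pi(v)=Q(\sqrt2\,\zeta(v))$. By the Neyman–Pearson lemma for a Gaussian shift, $\zeta$ is 1-Lipschitz in the Frobenius norm.

On $\{G\le1/E\}$ we have $\|H\bar x_{\rm c}\|\le1$. Hence $Q(\sqrt2(\zeta(0)+1))\le e^{-\gamma}$, and so $\zeta(0)\ge\sqrt{(1-\eta/2)\gamma}$ for large $\gamma$. On $\{G\le(1-\eta)\gamma/E\}$ it follows that $\zeta(H\bar x_{\rm s})\ge\sqrt{c\gamma}$, which gives $\pi(H\bar x_{\rm s})\le e^{-c\gamma}$.

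(d) Given $H$, the divergence between the two output laws is $G\|\bar x_{\rm s}-\bar x_{\rm c}\|^2\le4EG$. Apply the data-processing inequality. ∎

Our main result is expressed through the function
$$\kappa(\lambda)=\inf_{g>0,\ J\in\{1,2,\dots\},\ m\ge1/J}\Big\{\frac1{\lambda gm}+m\sum_{j=1}^JF(g)^j\Big\}.\tag{1}$$

**Theorem 1.** Under the assumptions of Section II, $\Delta_{\rm FLNF}=(1+o(1))B$ and
$$\lim\frac{\Delta^*}{B}=\min\{\kappa(\lambda),\mu\},\qquad\text{where}\quad\lambda=\frac{2\rho_{\rm f}\sigma^2}{1+\theta},\quad\mu=\sqrt{\max\{\theta,1-\theta\}}.\tag{2}$$

*Proof:* See Appendices A–C. ∎

The terms of (1) have a direct meaning. Rounds have length $mB$, and the feedback slot is just long enough for an ACK to be detected when $G>g$. The first term is the total time spent in feedback slots, and the second is the time lost to missed ACKs. The constraint $Jm\ge1$ says that the $J$ spare rounds must cover the fixed-length margin $B$.

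We will use the bounds
$$\kappa(\lambda)\le\min\{1,\ 2\sqrt{f_0/\lambda}\}.\tag{3}$$
For the first, take $J=m=1$ and let $g\to\infty$. For the second, take $J=1$ and $m=y/g$, let $g\to0$ along a sequence attaining $f_0$, and optimize over $y$.

If $\theta\in\{0,1\}$, then $\mu=1$, so feedback improves the second-order term exactly when $\kappa(\lambda)<1$.

**Corollary 1.** Let $\psi(p)=1/(4p)$ for $p\le1/2$, with $\psi(0)=\infty$, and let $\psi(p)=1-p$ for $p\ge1/2$. Then $\kappa(\lambda)<1$ if and only if
$$\lambda>\lambda^*:=\Big(\sup_{g>0}g\,\psi(F(g))\Big)^{-1}.$$
Moreover, $\lambda^*>0$ if and only if $f_0>0$.

*Proof:* Put $p=F(g)$ and $s_J=\sum_{j=1}^Jp^j$. The expression in (1) is less than one exactly when $1/\lambda<g\,m(1-ms_J)$. We show that the supremum of $m(1-ms_J)$ over $J$ and $m\ge1/J$ is $\psi(p)$.

The supremum for $J=1$ is $\psi(p)$. In general $m(1-ms_J)\le1/(4s_J)\le1/(4p)$, which settles the case $p\le1/2$. Let $p>1/2$. If $s_J<J/2$, then $p^J<1/2$. Hence $(1-p)s_J=p(1-p^J)>1/4$, that is, $1/(4s_J)<1-p$. If $s_J\ge J/2$, the maximum is at $m=1/J$ and equals
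$$\frac1{J^2}\sum_{j=1}^J(1-p^j)\le\frac{J+1}{2J}(1-p)\le1-p.$$

Finally, $g(1-F(g))\le\mathbb E[G]$, and $g/F(g)$ is bounded on $\{F\le1/2\}$ exactly when $f_0>0$. ∎

When $f_0=0$, Theorem 1 and (3) give $\Delta^*=o(B)$. The next theorem finds the correct scale.

**Theorem 2.** Suppose in addition that $L=N^{o(1)}$, and that the diversity order $d=\lim_{g\to0}\log F(g)/\log g$ exists and lies in $(1,\infty]$. Then, for every $\rho_{\rm f}>0$,
$$\Delta^*=(1+o(1))\,\sigma\sqrt{\frac{2d}{d-1}\,N\log L},\tag{4}$$
where $d/(d-1)$ is read as $1$ for $d=\infty$.

*Proof:* See Appendices A, B and D. ∎

## IV. Examples

We now specialize to the two feedback links considered in [1].

### A. The bi-AWGN Feedback Link

Without fading, $F$ vanishes near zero and $d=\infty$. Antipodal signaling is then a translate of on–off keying, so Theorem 2 also applies to the binary-input link of [1]. For fixed $\epsilon$,
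$$\frac{\Delta^*}{\Delta_{\rm FLNF}}\sim\sqrt{\frac{2\log\log N}{\log N}}.$$
Thus the advantage of FLNF codes suggested in [1] for 30-bit packets cannot persist as the payload grows, at any feedback SNR.

### B. The Rayleigh Fading Feedback Link

**Corollary 2.** If $F(g)=1-e^{-g}$, then $\lambda^*=e$ and
$$\kappa(\lambda)=\inf_{g>0}\Big\{\frac1{\lambda g}+1-e^{-g}\Big\}.\tag{5}$$
Hence, for $\theta=1$, we have $\lim\Delta^*/\Delta_{\rm FLNF}<1$ if and only if $\rho_{\rm f}>eC^2/V$. For $\theta=0$, the condition is $\rho_{\rm f}>eC^2/(2V)$.

*Proof:* Replace $(g,J,m)$ by $(gm,1,1)$ in (1). The first term is unchanged. With $p=F(g)$, it suffices to show that
$$1-(1-p)^m\le m\sum_{j=1}^Jp^j .$$
For $m\ge1$ this follows from Bernoulli's inequality. For $m<1$, the left side is a power series $\sum_{j\ge1}c_jp^j$ with $0\le c_j\le m$ and $\sum_jc_j=1\le Jm$. Therefore
$$\sum_{j>J}c_jp^j\le p^J\sum_{j\le J}(m-c_j)\le\sum_{j\le J}(m-c_j)p^j .$$
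This proves (5). The infimum in (5) is less than one exactly when $\lambda>\min_ge^g/g=e$. ∎

So a single spare round suffices. For $\lambda>e$, the minimizer in (5) is the root $g\in(0,1)$ of $\lambda g^2=e^g$.

| $\lambda$ | $\downarrow e$ | 4 | 10 | 100 |
|---|---|---|---|---|
| $\kappa(\lambda)$ | 1 | 0.86 | 0.58 | 0.19 |
| Missed-ACK probability $F(g)$ | 0.63 | 0.51 | 0.32 | 0.10 |

The threshold can be high. For an erasure channel with erasure probability $0.1$, we have $C^2/V=9$, and the threshold at fixed $\epsilon$ is $9e$, about $13.9$ dB. A second independent receive antenna on the feedback link removes it. By (4), the penalty at fixed $\epsilon$ is then asymptotic to $2\sigma\sqrt{N\log\log N}$ at every SNR.

## V. Conclusion

We have found the second-order service time of equal-round VLSF schemes with fading acknowledgments. For $\theta\in\{0,1\}$, a positive SNR threshold exists exactly when $f_0>0$. Below it, no choice of code, round layout or feedback signal improves the second-order term of coding without feedback.

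The results are asymptotic and do not rank schemes at a given short blocklength. The converse uses equal rounds and a fixed detector without memory, as in [1], and we make no claim for other schedules or detectors. The forward channel is fixed, so forward fading whose coherence time grows with the round length is not covered.

## Appendix A: Achievability in Theorems 1 and 2

We use the threshold scheme of [1], [2]. Draw the codebook i.i.d. from a capacity-achieving input that attains $V$. The receiver decodes in the first round in which some codeword has information density at least $\log M+2L$, and it sends $\mathrm s$ from then on.

Let $q(t)$ be the probability that the true codeword is below this threshold at time $t$. Call an integer sequence $t=N+z\sigma\sqrt N$ *moderate* if
$$\frac{t-N}{\sqrt N+L}\to\infty\quad\text{and}\quad t-N=o(N).$$
Chernoff's bound gives $q(t)\le e^{-(1-o(1))z^2/2}$ for moderate $t$, and $q(t)\le e^{-cN}$ for $t\ge2N$. The required exponential moments are verified in Appendix B.

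By the maximal inequality for nonnegative supermartingales, a given wrong codeword ever crosses the threshold with probability at most $e^{-2L}/M$. Hence, for $\ell_{\max}=K+J$,
$$\mathbb P[\text{error}]\le p_{\rm cs}\sum_{\nu<\ell_{\max}}q(\nu n)+q(\ell_{\max}n)+e^{-2L},\tag{6}$$
$$T\le(n+n_{\rm f})\Big(K+\sum_{j=1}^Jp_{\rm sc}^j+Jq(Kn)\Big).\tag{7}$$
For (7), note that if the threshold has been crossed by round $K$, then reaching round $K+j$ requires $j$ consecutive missed ACKs.

In each construction below, (6) is at most $e^{-L}$ and $T=O(N)$. We transmit with probability $(1-\epsilon)/(1-e^{-L})$ and drop the packet otherwise. This meets the target. Since $e^{-L}\le N^{-1/2}$, the penalty is at most $T-N+O(\sqrt N)$. Fix $\eta>0$; we let $\eta\to0$ at the end.

*No feedback.* Take $\ell_{\max}=n_{\rm f}=1$ and $n=\lceil N+(1+\eta)B\rceil$. This gives $\limsup\Delta_{\rm FLNF}/B\le1$.

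*The constant $\kappa$.* Fix $(g,J,m)$ as in (1), and let $\omega=\sqrt{B(\sqrt N+L)}$. Set
$$K=\Big\lceil\frac N{(1+\eta)mB}\Big\rceil,\quad n=\Big\lceil\frac{N+\omega}K\Big\rceil,\quad\gamma=(1+\eta)(1+\theta)L,\quad n_{\rm f}=\Big\lceil\frac{(1+\eta)^2\gamma}{\rho_{\rm f}g}\Big\rceil,$$
and use Lemma 1(a). Then $n\sim(1+\eta)mB$, $Kn=N+o(B)$, $q(Kn)\to0$ and $p_{\rm sc}\le F(g)+o(1)$.

Since $Jm\ge1$, we have $q(\ell_{\max}n)=o(e^{-L})$. Also $\ell_{\max}p_{\rm cs}\le\sqrt N\,\Gamma(\gamma)=o(e^{-L})$. We now use the identity
$$B^2/\lambda=N(1+\theta)L/\rho_{\rm f}\tag{8}$$
in (7), and obtain
$$\frac{T-N}B\le\frac{(1+\eta)^2}{\lambda gm}+(1+\eta)m\sum_{j=1}^JF(g)^j+o(1).$$

*The constant $\mu$.* Take $K=J=1$, $n=\lceil N+(1+\eta)\mu B\rceil$ and $n_{\rm f}=\lceil\sqrt N\rceil$, and use Lemma 1(b). Both feedback error probabilities are $O(N^{-1/2})$, and $q(n)\le e^{-(1+\eta)\mu^2L}$.

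Since $\theta+(1+\eta)\mu^2>1$, the bound (6) is $o(e^{-L})$. Since $(1+\eta)\mu^2>\theta$, we have $q(n)\le N^{-1/2}$. Hence $T\le n+O(\sqrt N)$.

*Theorem 2.* Fix $d'\in(1,d)$ and put $\alpha=d'/(d'-1)$. Take $J=1$ and
$$K=\lceil\sqrt N L^{-\alpha}\rceil,\qquad n=\Big\lceil\frac{N+(1+\eta)\sqrt\alpha\,B_2}K\Big\rceil\sim\sqrt NL^\alpha,\qquad n_{\rm f}=\lceil L^\alpha\rceil .$$
Lemma 1(a) with $\gamma=3L$ gives $\ell_{\max}p_{\rm cs}=o(e^{-L})$ and $p_{\rm sc}=O(L^{-(\alpha-1)d'})=O(L^{-\alpha})$. Moreover, $q(Kn)\le L^{-\alpha}$ and $q(\ell_{\max}n)\le e^{-cL^{2\alpha}}$. Thus (6) is $o(e^{-L})$, and
$$T\le N+(1+\eta)\sqrt\alpha\,B_2+O(\sqrt N).$$
Let $d'\uparrow d$. ∎

## Appendix B: Constraints on Every Good Scheme

Extend the codewords arbitrarily, and define the forward outputs as if transmission never stopped. Let $S=n\tau$, and let $\mathcal C$ be the event of correct delivery. Put
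$$t_0=\lfloor N/\log N\rfloor,\qquad\mathcal R=\{S>t_0\}.$$

By exchanging the two feedback words and complementing the feedback bits if necessary, we may assume that $p_{\rm cs}\le1-p_{\rm sc}$. Given $U$, $W$, all forward outputs and the earlier feedback, a round $\nu<\ell_{\max}$ that is reached is then the last one with probability between $p_{\rm cs}$ and $1-p_{\rm sc}$.

For an input law $P$, let $\imath_P(x;y)$ be the information density. Define $\imath_t=\sum_{i\le t}\imath_P(X_i;Y_i)$, where $P$ is the type of $X^t$. With $c_0=2|\mathcal X|+3$, let
$$\mathcal L_t=\{\imath_t\le\log M-c_0L\}.$$

**Lemma 2.** For any sequence of schemes that meet the target, and for large $M$:

(a) $\mathbb P[\mathcal C,\,S\le t]\le2e^{-c(N-t)^2/N}$ for $t\le N-\sqrt N$.

(b) $\mathbb P[\mathcal C,\,S\le t,\,\mathcal L_t]\le e^{-2L}$ for $t\le2N$.

(c) $\mathbb P[\mathcal R\cap\mathcal L_t]\ge e^{-(1+o(1))z^2/2}$ for moderate $t=N+z\sigma\sqrt N$.

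*Proof:* We first collect moment bounds. Given $X=x$ with $P(x)>0$, we have $\imath_P\le\log(1/P(x))$ and $\mathbb E[e^{-\imath_P}]\le1$. The mean of $\imath_P$ lies in $[0,\log(1/P(x))]$. Its centered version $\xi$ therefore satisfies $\mathbb E[e^{|\xi|}]\le2/P(x)$.

Let $v=\mathbb E[\xi^2]$, so that $v+v^2\le c\,\mathbb E[e^{|\xi|}]$. For $|s|\le1/4$, put $\phi=\mathbb E[e^{s\xi}]-1$. Taylor's formula gives
$$0\le\phi\le cs^2\,\mathbb E[e^{|\xi|/2}],\qquad|\phi-s^2v/2|\le c|s|^3\,\mathbb E[e^{|\xi|}].$$
Also $|\log(1+\phi)-\phi|\le\phi^2/2$. A word $x^t$ of type $P$ has $\sum_i1/P(x_i)\le t|\mathcal X|$. Hence, uniformly over words,
$$\sum_{i\le t}(v_i+v_i^2)\le ct,\qquad\sum_{i\le t}\Big|\log\mathbb E[e^{s\xi_i}]-\frac{s^2v_i}2\Big|\le c|s|^3t.\tag{9}$$

The mutual information $I(P)$ and the average conditional variance $V(P)$ are continuous in $P$. Indeed, the contribution of a letter with $P(x)\to0$ is $O(\sqrt{P(x)})$. For the other letters, dominated convergence applies, because $\imath_{\rm unif}-\log|\mathcal X|\le\imath_P\le\log(1/P(x))$.

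Next we use the standard change of measure over types (cf. [11]). Condition on $U$ and on all feedback fading and noise. The sets of outputs $y^t$ on which $0<S\le t$ and $\widehat W=w$ are disjoint for distinct $w$. Changing measure to the product output law, separately for each type, gives
$$\mathbb P[\mathcal C,\,S\le t,\,\imath_t\le\log M-\gamma]\le(t+1)^{|\mathcal X|}e^{-\gamma}.$$
Taking $\gamma=c_0L$ proves (b). For (a), take $\gamma=C(N-t)/2$. The event $\imath_t>\log M-\gamma$ implies $\sum_i\xi_i>\gamma$. By (9) and Chernoff's bound, this has probability at most $e^{-c(N-t)^2/N}$.

For (c), write $\imath_t=tI(P)+\Sigma_0+\Sigma_1$, where $\Sigma_0$ sums the $\xi_i$ with $i\le t_0$ and $\Sigma_1$ sums the rest. By (9) and Cauchy–Schwarz, $\Sigma_0$ has variance $O(\sqrt{t_0t})=o(N)$. By (a), $\mathbb P[\mathcal R]\ge1-\epsilon-o(1)$. So the event $\mathcal R\cap\{\Sigma_0\le\sqrt N\}$ has probability bounded away from zero. Given $(U,W)$, it is independent of $\Sigma_1$. It remains to prove that, uniformly over words,
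$$\mathbb P\big[\Sigma_1\le t(C-I(P))-z\sqrt{NV}-c_0L-\sqrt N\big]\ge e^{-(1+o(1))z^2/2}.$$

Take worst-case words, and pass to a subsequence on which $P\to P_\infty$. If $I(P_\infty)<C$, the probability tends to one by Chebyshev's inequality. Otherwise $V(P_\infty)\ge V$, and (9) gives, for every real $s$,
$$z^{-2}\log\mathbb E\big[e^{sz\Sigma_1/\sqrt N}\big]\to s^2V(P_\infty)/2 .$$
By the Gärtner–Ellis theorem [12, Thm. 2.3.6], this convergence implies
$$\liminf z^{-2}\log\mathbb P[\Sigma_1<-yz\sqrt N]\ge-\frac{y^2}{2V(P_\infty)}\qquad\text{for every }y>0.$$
Since $c_0L+\sqrt N=o(z\sqrt N)$, letting $y\downarrow\sqrt V$ completes the proof. ∎

Let $A=B$ for Theorem 1 and $A=B_2$ for Theorem 2. Put $\omega=\sqrt{A(\sqrt N+L)}$, so that $\sqrt N+L=o(\omega)$ and $\omega=o(A)$. For a given scheme, define
$$K=\lceil(N-\omega)/n\rceil,\qquad a=Kn-N+\omega\ge0,\qquad J=\ell_{\max}-K.$$

**Lemma 3.** Consider schemes that meet the target with $\Delta\le O(A)$. Then $J\ge0$ for large $M$, and
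$$\Delta\ge a+n\sum_{j=1}^Jp_{\rm sc}^j+\frac{Nn_{\rm f}}n-o(A),\tag{10}$$
$$a+Jn\ge(1-o(1))B.\tag{11}$$
If also $a\le B$, then
$$\log\frac{\min\{n,t_0\}}A\le\frac{a^2+o(A^2)}{2\sigma^2N},\tag{12}$$
$$\log\frac1{p_{\rm cs}}\ge\begin{cases}L+\log(N/n)-o(L),&n\le N/4,\\(1-a^2/B^2)L-o(L),&n>N/4.\end{cases}\tag{13}$$

*Proof:* Define the wasted time $\Xi=(S-N)^+\mathbb 1_{\mathcal C}+S\,\mathbb 1_{\mathcal C^c}$. Summing Lemma 2(a) over $t$ gives $\mathbb E[(N-S)^+\mathbb 1_{\mathcal C}]=O(\sqrt N)$. Hence
$$\mathbb E[S]\ge(1-\epsilon)N+\mathbb E[\Xi]-O(\sqrt N).$$
Since $T=(1+n_{\rm f}/n)\mathbb E[S]$, it follows that
$$\Delta\ge\frac{\mathbb E[\Xi]}{1-\epsilon}+(1-o(1))\frac{Nn_{\rm f}}n-O(\sqrt N).$$
In particular $\mathbb E[\Xi]=O(A)$. Late failures are therefore rare:
$$\mathbb P[\mathcal R\cap\mathcal C^c]\le\min\{\epsilon,\ \mathbb E[\Xi]/t_0\}\le e^{-(1-o(1))L}.\tag{14}$$
Here we use the first term of the minimum when $L=\log(1/\epsilon)$, and the second when $L=\frac12\log N$.

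*Proof of (10).* By Lemma 2(a), $\mathbb P[\tau\ge K]\ge1-\epsilon-o(1)$, so $J\ge0$. For $j\le J$ we have $\mathbb P[\tau\ge K+j]\ge p_{\rm sc}^j\,\mathbb P[\tau\ge K]$. Thus
$$\mathbb E[\Xi]\ge\mathbb E[(S-N+\omega)^+]-\omega\ge\mathbb P[\tau\ge K]\Big(a+n\sum_{j=1}^Jp_{\rm sc}^j\Big)-\omega .$$
This shows that each of the three main terms of (10) is $O(A)$, and it proves (10).

*Proof of (11).* Suppose that $a+Jn\le(1-\eta)B$ along a subsequence, for some $\eta\in(0,1)$. Then $S\le t:=\lceil N+(1-\eta)B\rceil$ always. Lemma 2(b) and (c) give $\mathbb P[\mathcal R\cap\mathcal C^c]\ge e^{-((1-\eta)^2+o(1))L}$, which contradicts (14).

*Proof of (12).* Take $t=\lceil N+a+\omega\rceil\ge Kn$. This sequence is moderate, with
$$\frac{z^2}2=\frac{a^2+o(A^2)}{2\sigma^2N}\le(1+o(1))L.$$
By Lemma 2(b) and (c), the event $\mathcal R\cap(\mathcal C^c\cup\{S>t\})$ has probability at least $e^{-(1+o(1))z^2/2}$. On this event $\Xi\ge\min\{t_0,n-\omega\}$, because $S>t$ forces $S\ge(K+1)n$. Now use $\mathbb E[\Xi]=O(A)$.

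*Proof of (13).* If $n\le N/4$, at least $N/(8n)$ rounds $\nu$ satisfy $t_0<\nu n\le N/2$. For each of them, $\mathbb P[\tau=\nu]\ge p_{\rm cs}\mathbb P[\tau\ge K]$. By (14) and Lemma 2(a), these probabilities sum to at most $e^{-(1-o(1))L}$.

If $n>N/4$, then $\mathcal R=\{\tau\ge1\}$. With $t$ as in the proof of (12), we have $n\le t$. So (14) and Lemma 2(b) give
$$p_{\rm cs}\,\mathbb P[\mathcal R\cap\mathcal L_t]\le\mathbb P[\tau=1,\,\mathcal L_t]\le e^{-(1-o(1))L}.$$
Apply Lemma 2(c). ∎

## Appendix C: Converse in Theorem 1

By Appendix A, it suffices to consider schemes with $\Delta\le O(B)$. If $\ell_{\max}=1$, then $J=0$, and (10) and (11) give $\Delta\ge(1-o(1))B$. This proves the claim about $\Delta_{\rm FLNF}$.

For general schemes, let $k=\min\{\kappa(\lambda),\mu\}\le1$ and $m=n/B$. Pass to a subsequence that attains $\liminf\Delta/B$. Refine it so that $a/B\to u$, $m$ converges in $[0,\infty]$, and the same case of (13) applies throughout.

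If $u\ge k$, then (10) finishes the proof. Assume that $u<k$. Then $f_0>0$ by (3), and $J\ge1$ by (11).

*Step 1: a lower bound on $p_{\rm sc}$.* By (10), $\rho_{\rm f}\le E=O(nB/N)$. With $b=\log(n/\sqrt N)$, this gives
$$\log E\le b+o(L),\qquad b\ge-o(L).$$
Since $n\le Kn\le2N$, we have $b\le(\theta+o(1))L$. We also have $\min\{n,t_0\}\ge n/(3\log N)$, so (12) gives $b\le(u^2+o(1))L$. Along a further subsequence,
$$b/L\to\beta\in[0,\min\{\theta,u^2\}],$$
and $\beta=\theta$ if $n>N/4$.

Because $f_0>0$, we have $F(1/E)\ge c/E$. Hence (13) yields
$$\log\frac{F(1/E)}{p_{\rm cs}}\ge(\chi-o(1))(1+\theta)L,\qquad\chi=\begin{cases}1-\dfrac{2\beta}{1+\theta},&n\le N/4,\\[2mm]\dfrac{1-\theta-u^2}{1+\theta},&n>N/4.\end{cases}$$
We claim that
$$\chi\ge(1-u/k)^2>0.\tag{15}$$

In the first case, $\beta\le u\sqrt\theta\le u(1+\theta)/2$. So $\chi\ge1-u$, which implies (15).

In the second case, $\sqrt\theta\le u<k\le\mu$. This forces $\mu^2=1-\theta$, and hence $k^2\le1-\theta$. Put $y=u/k\in[\theta,1)$. Then
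$$\chi\ge\frac{1-\theta}{1+\theta}(1-y^2)\ge\frac{1-y}{1+y}(1-y^2)=(1-y)^2,$$
which is (15).

Fix $\eta\in(0,1)$ and set $g=(1-\eta)^2\chi(1+\theta)L/E$. Lemma 1(c) with $\gamma=(1-\eta)\chi(1+\theta)L$, together with (8), gives
$$p_{\rm sc}\ge(1-e^{-cL})F(g),\qquad\frac{Nn_{\rm f}}{nB}=\frac{(1-\eta)^2\chi}{\lambda gm}.\tag{16}$$

*Step 2: $m$ is bounded.* Then $n\le N/4$, $\beta=0$ and $\chi=1$. Since $N/n=O(B)$, we have $1/m=O(L)$. Let $J'=\min\{J,\lceil1/m\rceil\}$, so that $(1-e^{-cL})^{J'}\to1$.

Put $w=\min\{1,J'm\}$. By (11), $w\ge1-u-o(1)$. The triple $(g,J',m/w)$ is admissible in (1), and $w\le1$. Therefore
$$\frac1{\lambda gm}+m\sum_{j=1}^{J'}F(g)^j\ge w\,\kappa(\lambda).$$
Insert this and (16) into (10), and let $\eta\to0$. We obtain
$$\liminf\Delta/B\ge u+(1-u)\kappa(\lambda)\ge k.$$

*Step 3: $m\to\infty$.* By (10), $mp_{\rm sc}=O(1)$, so $F(g)\to0$. Since $F$ is positive on $(0,\infty)$, we have $g\to0$ and $F(g)\ge(f_0-o(1))g$. Keep only the term $j=1$ of the sum in (10). Then (16) and the arithmetic–geometric mean inequality give
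$$\liminf\Delta/B\ge u+2(1-\eta)\sqrt{f_0\chi/\lambda}.$$
Let $\eta\to0$. By (3) and (15), the resulting bound is at least $u+k(1-u/k)=k$. ∎

## Appendix D: Converse in Theorem 2

By Appendix A, it suffices to consider schemes with $\Delta\le O(B_2)$. Then $a=O(B_2)=o(B)$, so (11) gives $Jn\ge(1-o(1))B$.

Fix $0<\alpha<d/(d-1)$. We claim that $n>\sqrt NL^\alpha$ for large $M$. Since $L=N^{o(1)}$, also $t_0>\sqrt NL^\alpha$. The claim and (12) then give $a^2\ge(\alpha-o(1))B_2^2$. The theorem follows from (10) on letting $\alpha\uparrow d/(d-1)$.

Suppose that $n\le\sqrt NL^\alpha$ along a subsequence. By (10),
$$n_{\rm f}=O(nB_2/N)\le L^{\alpha+o(1)}.\tag{17}$$
By (13), $\log(1/p_{\rm cs})\ge(1-o(1))L$. Lemma 1(d) then gives
$$\delta:=1-p_{\rm sc}=O(n_{\rm f}/L)=O\big(nB_2/(NL)\big).$$

If $\delta\le1/2$, then $p_{\rm sc}^j\ge1/2$ for all $j\le1/(2\delta)$, and so
$$n\sum_{j=1}^Jp_{\rm sc}^j\ge\min\Big\{\frac{Jn}2,\frac n{8\delta}\Big\}\ge c\min\Big\{B,\frac{NL}{B_2}\Big\}\ge cB.$$
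For large $M$ this contradicts (10). Hence $\delta>1/2$ and $n_{\rm f}\ge cL$. If $d=\infty$, then $\alpha<1$, and this contradicts (17).

Let $d<\infty$. Then $F$ is positive on $(0,\infty)$, and $F(1/E)\ge L^{-O(1)}$ by (17). Lemma 1(c) with $\gamma=2L/3$ and $\eta=1/4$ gives
$$p_{\rm sc}\ge\tfrac12F\big(L/(2E)\big).$$
By (10), both $np_{\rm sc}$ and $Nn_{\rm f}/n$ are $O(B_2)$. Multiplying these bounds gives $Ep_{\rm sc}=O(\log L)$.

Since $E\ge cL$, it follows that $p_{\rm sc}\to0$, and hence $L/E\to0$. Thus $E\,(L/E)^{d+o(1)}\le L^{o(1)}$. As $E\le L^{O(1)}$, this means that $E\ge L^{d/(d-1)-o(1)}$, which again contradicts (17). ∎

## References

[1] J. Östman, R. Devassy, G. Durisi, and E. G. Ström, "Short-packet transmission via variable-length codes in the presence of noisy stop feedback," arXiv:1909.01049, 2019.

[2] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

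[3] J. Östman, "Short-packet communication with noisy stop feedback: Fundamental bounds and explicit codes," arXiv:2612.04737, 2026.

[4] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[5] T.-Y. Chen, A. R. Williamson, and R. D. Wesel, "Variable-length coding with feedback: Finite-length codewords and periodic decoding," arXiv:1301.7464, 2013.

[6] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels," arXiv:2103.09373, 2021.

[7] P. Wu and N. Jindal, "Coding versus ARQ in fading channels: How reliable should the PHY be?" *IEEE Trans. Commun.*, vol. 59, no. 12, 2011.

[8] S. C. Draper and A. Sahai, "Variable-length channel coding with noisy feedback," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[9] Y. Altuğ and A. B. Wagner, "Moderate deviations in channel coding," *IEEE Trans. Inf. Theory*, vol. 60, no. 8, 2014.

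[10] Y. Polyanskiy and S. Verdú, "Channel dispersion and moderate deviations limits for memoryless channels," in *Proc. Allerton Conf.*, 2010.

[11] M. Hayashi, "Information spectrum approach to second-order coding rate in channel coding," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[12] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
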